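# Complexity of determining all exact tolerances for bottleneck matching in general graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact tolerances of an element say how far its cost can rise or fall before a given optimal solution ceases to be optimal. The general method for min-max problems finds them by solving the problem again for every element. We show that this repetition can be avoided for bottleneck perfect matching in an arbitrary graph with $n$ vertices and $m$ edges. Given an optimal matching, a Las Vegas algorithm finds all upper tolerances in expected time $O(m\log^6 n)$. All lower tolerances take $O(m\log n)$ time and at most one maximum cardinality matching computation. That computation is unnecessary if the edges of the given matching have distinct costs. With ties, a single lower tolerance can be as hard as testing for a perfect matching. Our main tool takes a graph, a perfect matching and a sequence of edge insertions known in advance, and finds in near-linear expected time the first moment at which each edge belongs to some perfect matching.

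## 1. Introduction

Sensitivity analysis asks how an optimal solution responds to changes in the data. The tolerance approach finds the interval in which one cost may vary while the solution remains optimal. The parametric approach describes the optimal value as a function of that cost. In both cases one would like the answer for all elements at a price comparable to that of solving the problem once.

Ramaswamy, Chakravarti and Ghosh [18] showed that, under mild assumptions, the tolerances of a min-max problem can be found in polynomial time exactly when the problem itself is polynomially solvable. Related results are due to Van Hoesel and Wagelmans [8] for min-sum objectives and to Chakravarti and Wagelmans [2] for stability radii. The method of [18] calls a solver separately for each element, and its authors note that particular problems may admit better methods.

Near-linear methods are known for spanning trees (Dixon et al. [4], Pettie [16]) and for undirected bottleneck paths (Ramaswamy et al. [19], Kaymakov and Malyshev [10]). The bottleneck assignment problem has been studied by Turkensteen and Jäger [23] and Michael et al. [14]. Its upper tolerances are determined by the strong components of a growing digraph, so Tarjan's algorithm [22] yields them in $O(m\log n)$ time.

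Non-bipartite matching is harder. The underlying question is which edges are *allowed*, that is, contained in some perfect matching. For a single cost threshold, Rabin and Vazirani [17] and Cheriyan [3] answer it by matrix inversion, and Carvalho and Cheriyan [1] and Kita [11] give $O(nm)$ algorithms for the associated decompositions. Tolerances depend on the answer at up to $m$ thresholds. One search of Edmonds [5] from each vertex covers all of them in $O(nm)$ time, up to logarithmic factors, and we know of no better published bound. Tarjan's method does not carry over directly, because it contracts the components already formed. In a general graph, the fate of later edges depends on the internal structure of these components, and that structure keeps changing.

**Definition 1.** An instance of the *bottleneck matching problem* is a simple graph $G=(V,E)$ with $n\ge4$ vertices, $m$ edges and edge costs $c_e$. The cost of $f\subseteq E$ is $c(f)=\max_{e\in f}c_e$, with $c(\emptyset)=-\infty$. We seek a perfect matching of least cost.

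**Definition 2** (see [18]). Let $M$ be optimal. The *exact upper tolerance* $\beta_e$ is the supremum of the increases of $c_e$ that leave $M$ optimal. The *exact lower tolerance* $\alpha_e$ is the corresponding supremum of decreases.

> **Problem SA:** Sensitivity analysis for bottleneck matching
> **Input:** An instance $(G,c)$ and an optimal perfect matching $M$
> **Output:** $\alpha_e$ and $\beta_e$ for all $e\in E$

Comparisons and subtractions of costs take unit time. A *Las Vegas* algorithm is always correct, and only its running time is random.

We show that SA can be solved in expected time $O(m\log^6 n)$ plus at most one maximum cardinality matching computation. Section 2 reduces the tolerances to questions about growing graphs. Section 3 contains the main result, Theorem 2, which gives all upper tolerances. Section 4 treats lower tolerances, parametric analysis and degree-constrained subgraphs. Section 5 concludes.

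Several ingredients come from earlier work. Barriers and ears are classical (Lovász and Plummer [12]). Carvalho and Cheriyan [1] refine the Kotzig–Lovász partition as ears are added. The closures used below describe Kita's partial order on factor-components [11]. Exploring the smaller side of a split follows Even and Shiloach [6]. Random roots are used for strong components by Fleischer et al. [7] and Roditty and Zwick [20]. Our main new step is a forest that follows one factor-component and its barriers through all thresholds by means of three simple rules.

**Example 1.** Our running example consists of the triangles $234$ and $156$, joined by the edges $12$, $45$ and $36$.

| edge | 34 | 56 | 23 | 24 | 15 | 16 | 12 | 45 | 36 |
|---|---|---|---|---|---|---|---|---|---|
| cost | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

The optimum is $M=\{12,34,56\}$, of cost 7. The other perfect matchings are $\{23,45,16\}$, $\{24,15,36\}$ and $\{12,45,36\}$.

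## 2. Characterizations of tolerances and allowed edges

Put $z=c(M)$ and $\theta_e=c(M\setminus\{e\})$. Let $R_e$ be the least cost of a perfect matching avoiding $e$. Let $Q_e$ be the least value of $c(f\setminus\{e\})$ over perfect matchings $f$ containing $e$. An empty minimum is $\infty$. The first two parts of the next proposition restate the characterizations in [18].

**Proposition 1.**

1. *$\beta_e=R_e-c_e$ if $e\in M$, and $\beta_e=\infty$ otherwise.*
2. *$\alpha_e=c_e-\theta_e$ if $Q_e<\theta_e$, and $\alpha_e=\infty$ otherwise.*
3. *If $c_e$ is replaced by $y$, the optimal value becomes $z_e(y)=\min\{R_e,\max\{y,\min\{Q_e,z\}\}\}$.*

PROOF. After the replacement, the best solutions avoiding and containing $e$ cost $R_e\ge z$ and $\max\{y,Q_e\}$ respectively. If $e\notin M$, then $R_e=\theta_e=z$, and $M$ is optimal exactly when $\max\{y,Q_e\}\ge z$. If $e\in M$, then $Q_e\le\theta_e\le z$ and $M$ costs $\max\{y,\theta_e\}$. It is then optimal exactly when $y\le R_e$ and either $y\ge\theta_e$ or $Q_e=\theta_e$. The formulas follow. □

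**Example 2 (running example).** Every $e\in M$ has $R_e=8$, so $\beta_{12}=1$, $\beta_{34}=7$ and $\beta_{56}=6$. Since $Q_{45}=6$ and $Q_{36}=5$, we have $\alpha_{45}=1$ and $\alpha_{36}=2$. All other tolerances are infinite.

A *timed graph* has a given matching and a time $t_e$ for each edge, where the edges of the matching have the least time $t_0$. For $t\ge t_0$, let $G_t$ be the spanning subgraph with the edges of time at most $t$.

> **Problem ET:** Entry times
> **Input:** A timed graph whose given matching $M$ is perfect
> **Output:** For each edge $e$, the least time $T_e$ at which $e$ is an allowed edge of $G_t$

With $t_e=\max\{c_e,z\}$, the value $T_e$ is the least cost of a perfect matching containing $e$. For $uv\in M$, the value $R_{uv}$ is the least entry time of another edge at $u$. Thus ET yields all upper tolerances.

Consider a graph with a perfect matching $M$, and write $v'$ for the mate of $v$. An edge outside $M$ is allowed exactly when it lies on an alternating cycle. The *factor-components* are the vertex sets of the components formed by the allowed edges.

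An *$M$-set* is a vertex set closed under taking mates. An *ear* of an $M$-set $X$ is a path
$$s,\ u_1,\ u_1',\ \ldots,\ u_k,\ u_k',\ \bar s\qquad(k\ge1)$$
with its ends in $X$ and its interior outside $X$. We permit $s=\bar s$. The ear has two *tracks*: $u_1',\ldots,u_k'$, which starts from $s$, and $u_k,\ldots,u_1$, which starts from $\bar s$.

An $M$-set without ears is *closed*. A closed set contains every alternating cycle that meets it, and every ear of an $M$-set inside it, since a part lying outside would be an ear. In particular, closed sets are unions of factor-components. Adding ears to $\{v,v'\}$ for as long as possible gives the smallest closed set containing $v$, denoted by $\operatorname{cl}(v)$.

A *barrier* of a graph $H$ with perfect matching $M$ is a nonempty set $B$ such that $H-B$ has $|B|$ odd components. Every perfect matching matches $B$ into distinct odd components. Hence no allowed edge lies inside $B$ or joins $B$ to an even component. For $b\in B$, let $L(b)$ be the component of $H-B$ containing $b'$. By Tutte's theorem and parity, if $H-u-v$ has no perfect matching for distinct $u,v$, then some barrier contains both $u$ and $v$.

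**Lemma 1.** *Suppose that an alternating path or an ear enters a barrier $B$ along an edge outside $M$. Then each later vertex lies in $B$ or in $L(a)$, where $a$ is the last preceding vertex of $B$. In particular, the even components of $H-B$ are closed in $H$.*

PROOF. After entering $a\in B$ in this way, the path continues along $aa'$. This is the only edge of $M$ leaving $L(a)$. So the path can leave $L(a)$ only by entering $B$ along another edge outside $M$, and the argument repeats. □

We use the search of Edmonds [5] in its standard form. Given a maximum matching, it labels vertices *outer* or *inner* and partitions the outer vertices into *blossoms*, each with a *base*. Initially each exposed vertex is a blossom. There are two kinds of step.

- A *grow step* takes an edge $ua$ with $u$ outer and $a$ unlabelled. It makes $a$ inner and $\{a'\}$ a blossom.
- A *shrink step* takes an edge between two blossoms. This edge closes an odd cycle $K_0,\ldots,K_{2j}$ in the search forest, where inner vertices count as one-vertex members and the bases of $K_{2i-1}$ and $K_{2i}$ are mates. The members become one blossom with the base of $K_0$.

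Every vertex of a blossom has a *standard path* to the base. This even alternating path follows the even arc of the cycle to $K_0$ and crosses each member of the arc along a standard path. Consequently a blossom minus any one vertex has a perfect matching.

When no step applies, every edge leaving a blossom ends at an inner vertex, and the mates of the inner vertices are the bases that are not exposed. Steps may be taken in any order. We can therefore supply the edges in order of time and bring the search to rest at each time. This takes $O(m\log n)$ time in total.

**Lemma 2.** *Let a timed graph with a perfect matching and a vertex $r$ be given, and let $W_t$ be $\operatorname{cl}(r)$ in $G_t$. In $O(m\log n)$ time one can find a sequence of ears with nondecreasing birth times such that, for every $t$, the ears born by time $t$ lie in $G_t$ and successively build $W_t$ from $\{r,r'\}$.*

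PROOF. Contract $rr'$ to an exposed vertex and run the search in order of time. At rest, the blossom of this vertex is closed. Indeed, an alternating path leaving it enters every inner vertex along an edge outside $M$ and then passes into a different blossom, so it cannot return.

It remains to build this blossom from ears. Suppose that the set built so far meets a blossom $K$ exactly in a standard path. We *complete* $K$ as follows. First complete recursively the members of its cycle that the path crosses. The other members, if any, form an arc of matched pairs. Standard paths through them give one ear. Add this ear and complete these members recursively. Starting with the trivial path shows that any blossom can be built from its base by ears.

Whenever the blossom of the contracted vertex grows, its member $K_0$ is already complete, and we treat the other members as above. Each blossom is crossed by one standard path and completed once. The member containing a given vertex can be found by binary search in a leaf ordering of the blossom tree. Thus the additional time is $O(n\log n)$. □

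## 3. Complexity of upper tolerances

### 3.1 Following one factor-component

Fix $r$, and call the ears of Lemma 2 the *original ears*. Put $H_t=G_t[W_t]$, and let $H_\infty$ be the last of these graphs. An edge of $H_\infty$ enters $H_t$ at the time $\lambda_e$ that is the maximum of $t_e$ and the birth times of its ends.

The algorithm works from the start with all vertices of $H_\infty$, including those not yet born. It keeps an $M$-set $X$ of *active* vertices, built from $\{r,r'\}$ by a sequence of *active ears*. The other vertices are *pending*. The ear of an active vertex is the active ear having it in its interior, with $rr'$ counted as ear number 0.

For $v\notin\{r,r'\}$, let $p(v)$ be the predecessor of $v$ on its track, or the starting end if $v$ is first. We use the active ear of $v$ if $v$ is active, and its original ear otherwise. The sequence $v,p(v),p^2(v),\ldots$ visits pending vertices and then active vertices. In each phase it moves back along a track or to an earlier ear. Hence
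$$P(v)=v,\ v',\ p(v),\ p(v)',\ \ldots$$
is a simple alternating path ending at $r$ or $r'$.

The algorithm also keeps a rooted forest with parent function $q$, initially equal to $p$. The vertex sets of its trees are the *classes*. An edge is *mixed* if its ends are in different classes. The rules at time $t$ are as follows.

**Rule 1.** Suppose that a mixed edge of $H_t$ has a pending end. If some such edge is in $M$, let $xy$ be one on the earliest original ear. Otherwise let $xy$ be any such edge. Form a new active ear from $xy$ and the initial parts of $P(x)$ and $P(y)$ up to their first active vertices. Redefine $p$ on its interior. For each interior vertex $v$, put $q(v)=p(v)$ if these two vertices were in the same class before this step. Otherwise make $v$ a root.

The other two rules concern distinct active vertices $v,w$ of one class $S$ such that $v'$ and $w'$ are connected in $H_t-S$.

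**Rule 2.** If the ear of $v$ is later than the ear of $w$, make $v$ a root.

**Rule 3.** If $v$ precedes $w$ on one track, give $w$ the parent of $v$ and make $v$ a root. If $v$ was already a root, then $w$ becomes one too.

```
Algorithm ROOT
Input:  A timed graph with perfect matching M; a vertex r
Output: A time σ(v) for each vertex and τ(e) for each edge
begin
  find the original ears;  X ← {r, r'};  q ← p;
  for each time t, in increasing order, do
    while one of Rules 1–3 applies do apply it;
  σ(v) ← the time at which v became active (∞ if never);
  τ(e) ← the first time t at which e was a mixed edge of H_t (∞ if never);
end.
```

**Example 3 (running example).** Take $r=1$ and $t_e=\max\{c_e,7\}$. The original ears are the two triangles, and the initial classes are $\{1,5,6\}$ and $\{2,3,4\}$. No rule applies at time 7. At time 8 the edge $45$ is mixed, and Rule 1 activates the ear $2,3,4,5,6,1$. The classes become $\{1,5\}$, $\{2,4\}$, $\{3\}$ and $\{6\}$. At time 9 the edge $36$ connects $4'=3$ to $2'=1$ outside $\{2,4\}$, so Rule 2 splits this class. It also splits $\{1,5\}$. Thus the old edges $24$ and $15$ become mixed at time 9.

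**Lemma 3.** *Rule 1 forms an ear of $X$ in $H_t$ whose ends are in different classes. Before the step, each track consists of vertices in the class of its starting end, followed by vertices in the class of the other end. Either part may be empty.*

*Classes never merge. Rule 1 splits at most two classes, each into two. Rules 2 and 3 split $S$ into two classes and separate $v$ from $w$. The following properties always hold.*

- **(S1)** *If $v$ is pending, then $q(v)=p(v)$.*
- **(S2)** *The parent of an active vertex is active, and either precedes it on its track or has an earlier ear.*
- **(S3)** *A class meets at most one track of each active ear. Among its vertices on that track, each is the parent of the next.*
- **(S4)** *The edge $rr'$ and all edges of active ears are mixed.*

PROOF. The four properties hold initially, and we use induction.

For Rule 1, write $x_i=p^i(x)$ and $y_h=p^h(y)$, stopping at the first active vertices $s$ and $\bar s$. By (S1), all $x_i$ are in the class of $x$ and all $y_h$ are in the class of $y$. So the two initial paths can meet only in a mixed pending edge $x_iy_h$ of $M$.

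If $xy\notin M$, then $H_t$ has no such edge, and we obtain an ear. Its track from $s$ consists of the pending $x_i$, followed by the mates of the pending $y_h$. These mates are in the class of $y$, as required.

If $xy\in M$, then such an edge must lie on the original ear of $xy$, by the choice of $xy$. On that ear the two sequences move in opposite directions. Hence the paths share only $xy$, and again we obtain an ear. The track from $s$ consists of the pending $x_i$, followed by the mates of the pending $y_h$ with $h\ge1$. While $y_h$ stays on the original ear of $xy$, we have $q(y_h')=y_{h-1}'$, so $y_h'$ is in the class of $y_0'=x$. On earlier original ears $y_hy_h'$ is not mixed, so $y_h'$ is in the class of $y$. In both cases the other track is symmetric.

Every new pointer joins vertices of one old class, and the old roots remain roots. Each track produces at most one new root, lying in the old class of its opposite end. Afterwards, the nonempty parts of the tracks lie in different trees: those of $s$, of $\bar s$, and of the new roots. This proves all assertions for Rule 1.

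In Rule 2, (S2) shows that $v$ is not an ancestor of $w$. So $v$ was not the root, and the cut separates it from $w$. In Rule 3, (S3) shows that $v$ is an ancestor of $w$. The rule removes the segment from $v$ to the old parent of $w$, together with the subtrees hanging from it, and closes the gap. Both operations preserve (S1)–(S4). □

**Lemma 4.** *Let $B$ be a barrier of $H_t$. From the start of the algorithm until the end of time $t$, the set $B$ lies in one class.*

PROOF. The sets $L(b)\cup\{b\}$, for $b\in B$, are disjoint $M$-sets of $H_t$. Suppose that one of them avoids $\{r,r'\}$. The path $P(b)$ lies in $H_t$ and enters $L(b)$ along $bb'$. It must leave along an edge outside $M$. Therefore

$$p(b),p^2(b),\ldots\ \text{reaches } B,\text{ and all earlier terms lie in }L(b).\tag{1}$$

Since $p$ has no cycles, (1) cannot hold for every $b$. So there is exactly one $b_0\in B$ with $r,r'\in L(b_0)\cup\{b_0\}$. By (1), following $p$ from any vertex of $B$ leads to $b_0$. In particular, if $b_0$ is pending, then all of $B$ is pending.

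We prove the following by induction for every $b\in B\setminus\{b_0\}$.

- **(I1)** The sequence $q(b),q^2(b),\ldots$ reaches $B$, and all earlier terms lie in $L(b)$. We call $b$ together with these earlier terms the *chain* of $b$.
- **(I2)** If $L(b)$ has an active vertex, then the first active ear meeting $L(b)$ contains $bb'$ and meets $L(b)$ in a single subpath.

Repeated use of (I1) puts all of $B$ in the class of $b_0$. Initially (I1) is (1), and (I2) is vacuous.

*Rule 1 preserves (I2).* Suppose that the new ear, with ends $s,\bar s$, is the first to meet $L(b)$. Its ends are then outside $L(b)$. It suffices to show that no maximal subpath in $L(b)$ is bounded by two edges outside $M$.

Suppose that one is, and follow the ear from it towards $s$. By Lemma 1, either $s\in B$, or $s\in L(a)$ for an interior vertex $a\in B$ on this side. In the second case $a$ was pending and $s$ was active, so (I2) forces $a=b_0$. The same alternative holds towards $\bar s$.

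If $b_0$ was active, both ends therefore lie in $B$. This is impossible because they were in different classes. If $b_0$ was pending, neither end lies in $B$. Then $b_0$ occurs on both sides, which is also impossible.

*Rule 1 preserves (I1).* If $b$ was active, its chain does not change. Suppose that $b$ was pending. By (I2), so was all of $L(b)$. Apply (1) to the new function $p$, and let $a\in B$ be the vertex reached. The new $q$ follows the same sequence from $b$ to $a$ unless it meets a new root before $a$.

Let $v$ be the first such root, say on the track from $s$. Then $b$ was in the class of $v$, which was the class of $\bar s$. By Lemma 3, all terms after $v$, up to and including $s$, were in the class of $s$. The active vertex $s$ is not in $L(b)$, so $a$ is one of these terms. Thus $a$ and $b$ were in different classes, a contradiction.

*Rules 2 and 3.* These do not affect (I2). Suppose that the chain of $b$ contains a vertex $u\in\{v,w\}$ whose parent is changed. Then $B\subseteq S$. By (S4), $u'\notin S$, and hence $u'\in L(b)$. The vertices $v'$ and $w'$ are connected in $H_t-S$, so both lie in $L(b)$.

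By (I2), $b$ is active, and its ear is no later than those of $v$ and $w$. By (S2), the ear of $u$ is no later than that of $b$. For Rule 2, where $u=v$, this is a contradiction.

For Rule 3 it follows that $b,v,w$ have the same ear, and by (S3) the same track. Read this ear in the direction of the track. By (I2), its intersection with $L(b)$ is a subpath ending at $b'$, just before $b$. This subpath contains $v'$ and $w'$. Hence $w$ precedes or equals $b$, and every vertex from $v'$ to $b'$ lies in $L(b)$. By (S3), the chain of $b$ contains $w$ and later $v$. Rule 3 only skips a part of this chain, so (I1) remains true. □

**Theorem 1.** *At the end of each time $t$ in Algorithm ROOT, $X$ is the factor-component of $r$ in $G_t$. The allowed edges of $G_t$ inside $X$ are exactly the mixed edges of $H_t$.*

PROOF. Since $W_t$ is closed, an edge meeting $W_t$ is allowed in $G_t$ exactly when it is an allowed edge of $H_t$.

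By Lemma 4, no barrier contains both ends of a mixed edge of $H_t$. So every such edge is allowed. By (S4), $X$ lies within one factor-component.

Let $S$ be a class and put $B=S\cap X$. This set contains the root of $S$. Since Rule 1 does not apply, the pending vertices of $S$ have all their $H_t$-neighbours in $S$. Hence every component of $H_t-S$ is also a component of $H_t-B$.

By (S4), the mates of the vertices of $B$ lie outside $S$. They lie in different components of $H_t-S$, since otherwise (S3) would make Rule 2 or 3 applicable. Exactly one edge of $M$ leaves each of these $|B|$ components, so they are odd. Thus $B$ is a barrier, and the pending vertices of $S\cap W_t$ form even components of $H_t-B$.

It follows that no edge inside $S$ with an active end is allowed. Every mixed edge of $H_t$ has two active ends. Both assertions follow. □

For the implementation we use two published data structures. Holm, de Lichtenberg and Thorup [9] maintain a minimum spanning forest under edge insertions and deletions in amortized time $O(\log^4 n)$ per update, starting from an empty graph. They maintain an arbitrary spanning forest in amortized time $O(\log^2 n)$. Sleator and Tarjan [21] support linking, cutting, rerooting, finding a root and finding a heaviest path edge in amortized time $O(\log n)$. Both structures are deterministic.

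**Lemma 5.** *Algorithm ROOT can be implemented in $O(m\log^5 n)$ time, and in $O(m\log^3 n)$ time if all times are equal.*

PROOF. The active ears have total length $O(n)$, and there are fewer than $n$ splits. After a split, traverse the two trees in lockstep until the smaller one, $Z$, is exhausted. Give $Z$ a new label, and let the larger part keep the old label and records. Write $d(Z)$ for the sum of the degrees in $Z$. Each vertex is relabelled $O(\log n)$ times, so
$$\sum d(Z)=O(m\log n).\tag{2}$$

All future events are kept in a heap. Mixed edges are found by an initial scan and by scanning the edges at each $Z$. A mixed edge enters a priority queue at time $\lambda_e$, or at once if that time has passed. Edges of $M$ come first, in the order of their original ears. Edges with two active ends are discarded when removed from the queue. This implements Rule 1.

For Rules 2 and 3, let $\Gamma(S)$ be the set of neighbours of $S$ outside $S$ in $H_\infty$. Each class $S$ has a *sketch*. This is a graph with timed edges, on a vertex set that contains $\Gamma(S)$ and avoids $S$, such that for every $t$:

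- (a) the ends of each sketch edge of time at most $t$ are connected in $H_t-S$;
- (b) vertices of $\Gamma(S)$ that are connected in $H_t-S$ are connected by sketch edges of time at most $t$.

For each initial class $S$, take $H_\infty-S$ with the times $\lambda_e$. When $Z$ splits off from $S$, add to the old sketch the vertices of $Z$ and all edges at $Z$ that avoid $S\setminus Z$. The result is a sketch for $S\setminus Z$. Indeed, $\Gamma(S\setminus Z)\subseteq\Gamma(S)\cup Z$, and a path between such vertices decomposes into the added edges and paths outside $S$ between vertices of $\Gamma(S)$.

The sketch for $Z$ is built afresh. We keep a minimum spanning forest of $H_\infty$ with weights $\lambda_e$, and a copy in the structure of [21]. Temporarily delete the edges at $Z$. In the resulting forest $F$, the edges of weight at most $t$ give the connectivity of $H_t-Z$.

Mark the vertices of $\Gamma(Z)$ one at a time in the copy, making each the root of its tree. If that tree already has a marked vertex, first cut a heaviest edge on the path between the two. Finally, for each cut edge $xy$, join the marked vertices of the trees of $x$ and $y$ by a sketch edge of time $\lambda_{xy}$.

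A path of $F$ between marked vertices maps to a path in the sketch, which proves (b). The cuts are precisely the usual updates of a minimum spanning forest when a new vertex is joined to $\Gamma(Z)$ by edges lighter than all others. So each cut edge $xy$ is heaviest on its fundamental cycle in that final forest. Hence the paths from $x$ and $y$ to their marked vertices have weights at most $\lambda_{xy}$, which proves (a). Now restore the cut and deleted edges. The construction takes amortized time $O(d(Z)\log^4 n)$.

Each class keeps a disjoint-set structure on its sketch, with its vertices stored in a search tree. A sketch edge causes a union as soon as it exists and its time has come. Each set lists the active $v\in S$ whose mates it contains. Entries are made at activation and when a new class is formed.

Whenever a list has two entries, inspect them. If one has left the class, discard it. Otherwise apply Rule 2 or 3, after which one of them has left the class. By (2), there are $O(m\log n)$ sketch edges and list entries in all, each costing $O(\log n)$ time.

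Building the sketches dominates and takes $O(m\log^5 n)$ time. If all times are equal, every spanning forest is minimum, and the faster structure of [9] gives $O(m\log^3 n)$. □

### 3.2 Following all factor-components

We first need a subroutine for a graph without times.

**Lemma 6.** *Given a perfect matching, a Las Vegas algorithm finds all factor-components in expected time $O(m\log^5 n)$.*

PROOF. We use the following form of the antisymmetry of Kita's order [11]:

$$v\in\operatorname{cl}(a)\ \text{ and }\ a\in\operatorname{cl}(v)\quad\Longrightarrow\quad a,v\text{ are in one factor-component.}\tag{3}$$

To verify it, run ROOT from $a$ with equal times. If $v$ remains pending, the proof of Theorem 1 places it in an even component, consisting of pending vertices, of the graph on $\operatorname{cl}(a)$ minus a barrier. By Lemma 1 this component is closed within $\operatorname{cl}(a)$, and hence in the whole graph. So $a\notin\operatorname{cl}(v)$.

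*One round.* A subproblem is a graph $J$ induced by a union of factor-components. Choose a vertex $r$ of $J$ uniformly at random. Run Edmonds' search in $J-r$, where only $r'$ is exposed. Put $r$ and the inner vertices into a set $B$, and remove them and the blossoms. The remainder is an $M$-set. Repeat on it, from arbitrary vertices, until nothing remains.

Each search examines only edges at the vertices it removes. In the end $B$ is a barrier of $J$ containing $r$. The components of $J-B$ are the blossoms $L(b)$, with bases $b'$.

Form a digraph on $B$ with an arc $a\to b$ whenever an edge joins $L(a)$ to $b\ne a$. For each strong component $C$, put
$$U_C=C\cup\bigcup_{a\in C}L(a).$$
By Lemma 1, an alternating cycle meeting $B$, suitably oriented, traces a closed walk in this digraph. Any other alternating cycle stays in one blossom. Thus $U_C$ is a union of factor-components.

Conversely, standard paths expand each directed cycle into an alternating cycle. So $C$ lies in one factor-component $F_C$. Since blossoms can be built from their bases by ears, $U_C\subseteq\operatorname{cl}(a)$ for every $a\in C$.

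Find $F_C$ by running ROOT on $J[U_C]$, and output it. The nonempty sets $U_C\setminus F_C$ are the new subproblems. The round takes $O(|E(J)|\log^3 n)$ time.

*Number of rounds.* We claim that a vertex $v$ surviving the round has $r\notin\operatorname{cl}(v)$ in $J$. We have $v\in L(a)\setminus\{a'\}$ for some $a\in B$. Build $\operatorname{cl}(v)$ by ears, and suppose that some ear is the first to leave $L(a)\setminus\{a'\}$. Either it contains $a'$, or it leaves $L(a)$ along an edge outside $M$ and has to return. In both cases it contains $a$, in the second by Lemma 1. Then (3) puts $v$ in the factor-component of $a$, which was removed. Hence $\operatorname{cl}(v)\subseteq L(a)$, proving the claim.

Follow the subproblems containing a fixed vertex, starting with one of order $k$. Call a vertex *heavy* if its closure in the current subproblem has more than $k/2$ vertices. Closures only shrink, so no vertex becomes heavy. By the claim, each heavy vertex is removed with probability greater than $1/2$ in each round. After $i$ rounds, a heavy vertex therefore remains with probability at most $k2^{-i}$.

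When none remains, the next subproblem has order at most $k/2$, because it lies in a closure. Thus the order halves in $O(\log n)$ expected rounds. Each vertex takes part in $O(\log^2 n)$ expected rounds, and summing over the vertices with their degrees gives the bound. □

The final algorithm follows the component of a random vertex through all times. It then recovers recursively the earlier history of the parts that joined this component. Initially $T_e=t_0$ for $e\in M$, and $T_e=\infty$ otherwise.

```
Algorithm ENTRY
Input:  A timed graph J with perfect matching M
Output: Updated values T_e
begin
  find the factor-components of J, ignoring times;
  for each factor-component F with more than two vertices do
  begin
    choose r in F uniformly at random and call ROOT on J[F];
    for each edge e of J[F] do T_e ← min{T_e, τ(e)};
    for each value s > t_0 taken by σ do
      call ENTRY on the graph with vertex set V_s = {v in F : σ(v) = s}
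        and the edges inside V_s of time less than s;
  end
end.
```

**Theorem 2.** *ENTRY is a Las Vegas algorithm for ET with expected time $O(m\log^6 n)$. Consequently, given an optimal bottleneck perfect matching, all upper tolerances can be found within this bound. So can the least costs of perfect matchings containing and avoiding each edge.*

PROOF. Every value $\tau(e)$ is witnessed by a perfect matching of a subgraph on an $M$-set. This extends by $M$ to the whole graph, so no recorded value is too small.

Let $e\notin M$ lie on an alternating cycle $C$ of $J_t$. We show by induction on the order of $J$ that a value at most $t$ is recorded. The cycle lies in one factor-component $F$. From time $t$ onwards, all its vertices are in one factor-component of $J[F]$. If this contains $r$ at time $t$, then $\tau(e)\le t$ by Theorem 1. Otherwise all vertices of $C$ join the component of $r$ at one time $s>t$. Then $C$ lies in the recursive instance on $V_s$, and induction applies.

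For the running time, let $\mathcal L$ be the family of the factor-components of $J[F]$ at all times. Components only merge, so any two members are nested or disjoint. Each $V_s$ is a union of components present just before time $s$. Hence the factor-components found in the recursive calls are members of $\mathcal L$ avoiding $r$.

Let $F^*$ be a minimal member of $\mathcal L$ with more than $|F|/2$ vertices. Every member with more than $|F|/2$ vertices contains $F^*$. With probability greater than $1/2$ we have $r\in F^*$, and then all components at the next level have at most $|F|/2$ vertices.

Each vertex therefore takes part in $O(\log n)$ calls in expectation. By Lemmas 5 and 6, a call costs expected time $O(|E(J)|\log^5 n)$, apart from its recursive calls. The bound follows. The consequences were derived in Section 2. □

## 4. Complexity of lower tolerances and of SA

Let $G^-$ be the spanning subgraph with the edges of cost less than $z$. It has no perfect matching. For $e=uv$, we have $Q_e<z$ exactly when $G^--u-v$ has one. The next lemma answers all these questions together.

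**Lemma 7.** *Let a timed graph have at most $m$ edges and no perfect matching, and let its given matching $N$ expose exactly two vertices. For a list of at most $m$ pairs $\{u,v\}$, the least times $t$ at which $G_t-u-v$ has a perfect matching can be found in $O(m\log n)$ total time.*

PROOF. Run Edmonds' search with $N$ in order of time. Mates now refer to $N$. At time $t$, form a digraph on the blossoms, with an arc $K\to\bar K$ if an edge joins $K$ to the mate of the base of $\bar K$. The two blossoms with exposed bases are its *sources*.

There are two more blossoms than inner vertices. So a matching exposing only $u$ and $v$ must assign the inner vertices to distinct blossoms, with $u$ and $v$ in the other two. Any such assignment along edges extends to a matching exposing only $u$ and $v$. Comparing it with the assignment made by $N$, we see that it exists exactly when two node-disjoint paths lead from the sources to the blossoms of $u$ and $v$.

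By Menger's theorem, these paths exist unless the two blossoms have a common *dominator*, that is, a node on all paths from the sources to either of them. The dominators of a node, including itself, form a chain. Group the outer vertices into *regions* by the first dominator of their blossom, called the *head* of the region. Then:

- Two outer vertices $u,v$ are in different regions exactly when $G_t-u-v$ has a perfect matching. They then remain in different regions at later times.
- An arc can enter a region from outside only at its head.

Define a forest on all vertices that ever become outer. A grow step on $ua$ gives $a'$ the parent $u$. An inner vertex that becomes outer receives the base of its new blossom as parent. At any time, an outer vertex that is not a base has its parent in its own blossom. The pointer of a base that is not exposed corresponds to an arc entering its blossom. Therefore every region, at every time, is a subtree of this forest whose top is the base of its head.

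Now go through the times again, and apply the following rule for as long as possible at each time $t$. If $ua$ is an edge of $G_t$, with $u$ outer and $a$ inner, and $a'$ is a non-root in a different tree from $u$, make $a'$ a root.

No pointer inside a present or future region is ever cut. Indeed, by induction, $u$ and $a'$ are in different present regions when the rule applies. So $a'$ is the base of a head, and its parent is in another region, now and later.

Conversely, suppose that the rule no longer applies. The outer vertices of a tree form a union of regions, and hence of blossoms. Every source in this union, and every blossom entered by an arc from outside it, contains the root of the tree. The blossom of that root therefore dominates the whole union, which is a single region.

The answer for $\{u,v\}$ is thus the latest of three times: when $u$ becomes outer, when $v$ becomes outer, and when they are first in different trees. Relabel the smaller tree after each cut, as in Lemma 5. An edge $ua$ need be examined only when it is first present with $u$ outer, and when $u$ or $a'$ is relabelled. A listed pair need be examined only initially and when one of its vertices is relabelled. The total time is $O(m\log n)$. □

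**Example 4 (running example).** In $G^-$ take $N=\{34,56\}$ and $t_e=\max\{c_e,2\}$. The vertices $4,3,6,5$ become outer at times $3,4,5,6$ respectively. The two triangles are in different trees throughout. This gives $Q_{45}=6$ and $Q_{36}=5$.

**Theorem 3.** *Given an optimal bottleneck perfect matching $M$, all lower tolerances can be found in deterministic time $O(m\log n)$ plus at most one maximum cardinality matching computation on a subgraph of $G$. That computation is unnecessary if the edges of $M$ have distinct costs.*

PROOF. Suppose that a maximum matching $N$ of $G^-$ is known. If it exposes more than two vertices, no edge has $Q_e<z$. Otherwise Lemma 7, with equal times and the list $E$, identifies all such edges. By Proposition 1, this determines $\alpha_e$ whenever $\theta_e=z$.

If $M$ has at least two edges of cost $z$, this covers every edge, and we use the matching computation to find $N$.

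If $M$ has a unique costliest edge $e=uv$, take $N=M\setminus\{e\}$. Only $\alpha_e$ remains. We use the matching computation to test whether the edges of cost less than $\theta_e$ contain a perfect matching of $G-u-v$. If the costs in $M$ are distinct, deleting its two costliest edges leaves only two vertices of this graph exposed. One search for an augmenting path then suffices. □

The matching computation cannot be dispensed with in general.

**Proposition 2.** *Deciding whether a graph has a perfect matching reduces in linear time to finding one lower tolerance, with costs 0 and 1 and an optimal matching supplied.*

PROOF. Let $J$ have positive even order, and give its edges cost 0. Pair its vertices arbitrarily. Join each pair by a new path of three edges, of costs $1,0,1$. Add an isolated edge $e$ of cost 1. The edges of cost 1 form an optimal perfect matching, and $\theta_e=1$. We have $Q_e=0$ exactly when $J$ has a perfect matching. So $\alpha_e=0$ in that case, and $\alpha_e=\infty$ otherwise. □

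**Corollary 4.1.** *SA has a Las Vegas algorithm with expected time $O(m\log^6 n)$ plus at most one maximum cardinality matching computation. If a least-cost matching with $n/2-1$ edges is supplied along with $M$, then all tolerances and all parametric functions $z_e$ can be found in expected time $O(m\log^6 n)$.*

PROOF. The first assertion combines Theorems 2 and 3. For the second, let $z'\le z$ be the cost of the additional matching. Every $Q_e$ is at least $z'$. If $z'<z$, apply Lemma 7 to $G^-$ with times $\max\{c_e,z'\}$. In either case we obtain all values $\min\{Q_e,z\}$. Theorem 2 and Proposition 1 complete the proof. □

The matching computation takes $O(m\sqrt n)$ time by Micali and Vazirani [13]. A recent preprint [15] gives an algorithm with time $(n+m)^{1+o(1)}$ and success probability at least $2/3$. With that algorithm, repetition and binary search on the costs, an optimum and all its tolerances and parametric functions are obtained in $m^{1+o(1)}$ time with high probability. None of our theorems depends on [15].

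The results also cover other matching problems with min-max objectives, including $f$-factors, edge covers and $T$-joins.

**Corollary 4.2.** *Let $G$ have no isolated vertices. For each vertex $v$, let $D_v\subseteq\{0,\ldots,\deg v\}$ have the form $\{l_v,l_v+1,\ldots,h_v\}$ or $\{l_v,l_v+2,\ldots,h_v\}$. Let the feasible solutions be the edge sets whose degree at each $v$ lies in $D_v$. Given an optimal solution, all tolerances can be found in expected time $O(m\log^7 n)$ plus at most one maximum cardinality matching computation on $O(m\log n)$ edges.*

PROOF. We use Tutte's reduction [24], made sparse in the familiar way by a routing network. A Beneš network [25] with at least $d$ inputs and outputs can be chosen with $O(d\log 2d)$ nodes and arcs. It joins any set of inputs to any equally large set of outputs by node-disjoint paths, which can be found in $O(d\log 2d)$ time.

Replace a vertex $v$ of degree $d$ by $d$ *ports*, one for each incident edge, and such a network. Split each node $x$ into an edge $x^-x^+$, and replace each arc $x\to y$ by the edge $x^+y^-$. Join the ports to the minus copies of distinct inputs. Join $d-l_v$ new *outlets* to the plus copies of distinct outputs.

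This gadget is bipartite. A matching in it that covers all split nodes covers equally many ports and outlets, and any two equally large sets can be covered. Thus, if $k$ original edges are chosen at $v$, exactly $k-l_v$ outlets must be matched in another way.

Designate $h_v-l_v$ outlets as *spare*. If $D_v$ has step two, join these in pairs. Join the spare outlets of all the remaining vertices, if there are any, to distinct ports of one further gadget with step two. Let that gadget accept every degree with the parity of $\sum_v l_v$. The number of these outlets requiring a partner always has this parity, since the degree sum of an edge set is even.

Give the new edges cost $-\infty$, which is harmless because the algorithms only compare costs until the final subtractions. The perfect matchings of the new graph project onto the feasible solutions and have the same costs. This remains true when the cost of an original edge changes, so its tolerances are preserved. The new graph has $O(m\log n)$ edges, and the given optimum lifts in $O(m\log n)$ time. Apply Corollary 4.1. □

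## 5. Conclusion

For bottleneck matching in general graphs, the polynomial equivalence of [18] has a much sharper form. Given an optimum, a complete sensitivity analysis needs near-linear expected time and at most one cardinality matching computation. With ties, one lower tolerance can already decide whether a graph has a perfect matching. With distinct costs in the optimum, no matching problem has to be solved again.

The min-sum objective appears to behave differently. Given a digraph with positive arc lengths, split each vertex $v$ into an edge $v^-v^+$ of cost zero, and turn each arc $uv$ into an edge $u^+v^-$ with the same length. The least min-sum upper tolerance of the zero-cost matching is the length of a shortest directed cycle. A truly subcubic algorithm for that problem would give one for all-pairs shortest paths [26].

We have not tried to minimize the logarithmic factors. We leave open whether Theorem 2 has a deterministic counterpart, and whether entry times can be reported as quickly when the insertions are not known in advance.
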